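# Sim and Real: How Far Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can be trusted when every policy earns nearly the same reward in it as in the real system. Bounds on this reality gap that use the distance between transition kernels can exceed the true gap by an unbounded factor. We determine how tight an efficiently computed bound can be. For episodic environments with horizon $H$ and $A$ actions, we give a semidefinite program that overestimates the gap by a factor of at most $5(27A)^{(H-1)/2}$, whatever the number of states. For every $\delta>0$ and all large $A$, achieving the factor $A^{(1/2-\delta)(H-1)}$ is NP-hard. The exponent $(H-1)/2$ is therefore exact at every horizon. We also determine, up to an absolute constant, how well one policy can be optimized for a weighted mixture of sim and real in polynomial time.

## 1 Introduction

Reinforcement learning agents are often trained partly in a simulator ("sim") and then deployed on a physical system ("real"). Di Castro Shashua, Di Castro and Mannor [5] proposed training a single policy on both, with a weighted average of the two rewards as the objective. They support this with a perturbation bound [5, Theorem 4]: if the transition kernels are close, then every policy has similar average rewards in sim and in real.

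The bound in [5] grows with the numbers of states and actions. The sharp simulation lemma of Lobel and Parr [14], stated in total variation, has no such dependence and is the best possible function of the kernel distance. However, two environments can have different kernels and still give every policy the same reward. A better bound has to examine the environments themselves. This raises the following question: *Given complete descriptions of sim and real, how tightly can an efficient procedure bound the difference between their rewards, uniformly over policies?*

In this work we answer the question for episodic environments. The difficulty is that errors of the simulator can cancel, and the policy influences which ones do. Our algorithm keeps track of these cancellations by replacing visitation probabilities with vectors. It loses a factor of order $\sqrt A$ per transition. We then construct environments in which every efficient procedure loses essentially the same factor at every transition.

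Our contributions are the following, with all lower bounds assuming $\mathrm P\ne\mathrm{NP}$.

1. We give a polynomial-time bound that is within a factor $5(27A)^{(H-1)/2}$ of the true gap. To our knowledge, it is the first multiplicative guarantee for this quantity that is independent of the number of states.
2. We prove that the exponent $(H-1)/2$ cannot be lowered for any $H\ge2$, even when sim and real are arbitrarily close and differ at only one time step.
3. For the objective of [5], with weight $\beta$ on real and kernels at distance $\epsilon$, we show that the best polynomial-time guarantee on the loss in average reward is $\Theta(\min\{\beta,1-\beta\}\min\{1,\epsilon^2H^2\})$.

## 2 Related Work

**Sim-to-real bounds:** The simulation lemma is due to Kearns and Singh [11], and its optimal form is due to Lobel and Parr [14]. Dann et al. [4] use a version weighted by the policy's occupancy for learning simulators. Grimm et al. [8] study models that give every policy its correct value, and Zhu et al. [19] point out that such a model can have maximal total variation error. Bhamidipaty et al. [2] study when an imperfect model must misrank policies. Our concern is the computation needed to bound the error of a given model.

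**Comparing and mixing MDPs:** The closest complexity results that we know are those of Kiefer and Tang [12] for labelled Markov decision processes (MDPs). They show that deciding whether some memoryless policy makes two trace distributions differ is in P, while deciding whether one makes their total variation distance equal to one is NP-hard. These questions are qualitative, whereas we determine an approximation ratio. Optimizing one policy over several MDPs is known to be NP-hard [17], and heuristics appear in [17, 18]. Planning with the averaged kernel is considered in [10, 17], and [5] bounds the distance from that kernel to real. We show that this planner is optimal up to a constant when $\epsilon H\le1$.

**Grothendieck's inequality and projection games:** We follow Alon and Naor [1] in using Grothendieck's inequality to analyze a semidefinite program. Our constraints resemble the relaxation of the structured singular value in robust control [7]. A single factor $\sqrt A$ has a precedent in Bell inequalities with $A$ outcomes on one side and two on the other [16]. Our lower bounds start from the PCP theorem of Minzer and Zheng [15]. Embedding labels into a normed space is an established reduction technique [3], and our soundness estimate is a variant of the collision bound in [6]. The new steps are a recursion that applies Grothendieck's inequality along an MDP and a construction that multiplies the hardness at every time step.

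## 3 Setup

We consider two MDPs, sim $M_1$ and real $M_2$. They share a finite state space $\mathcal S$, actions $\{0,\dots,A-1\}$ with $A\ge2$, an initial distribution $\rho$, and a reward $|r(s,a)|\le1$. Their kernels are $P_1$ and $P_2$. All data are given as tables of rational numbers. The next assumption is in force throughout.

**Assumption 1** (Episodes). The states are partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. The distribution $\rho$ is supported on $\mathcal S_1$, and both kernels lead from $\mathcal S_t$ to $\mathcal S_{t+1}$ for $t<H$.

As in [5], a policy $\pi(a|s)$ may be randomized and depends only on the current state. Let $J_k(\pi)$ be its expected total reward in $M_k$. The *reality gap* is

$$G\triangleq\max_\pi|g(\pi)|,\qquad g(\pi)\triangleq J_1(\pi)-J_2(\pi).$$

A *certificate* is an algorithm that returns a number $B\ge G$ for every input pair. It has *ratio* $C$ if also $B\le CG$ for every input pair.

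**Assumption 2** ($\epsilon$-closeness). For all $s,a$, we have $\frac12\|P_1(\cdot|s,a)-P_2(\cdot|s,a)\|_1\le\epsilon$.

This implies the entrywise closeness assumption of [5] with $\epsilon_{\rm s2r}=\epsilon$. Our hard instances satisfy it, and our certificate does not need it. Under Assumption 2, the finite-horizon bound of [14], rescaled to rewards in $[-1,1]$, is

$$G\le U\triangleq2\sum_{t=1}^H\big(1-(1-\epsilon)^{t-1}\big).$$

Restarting from $\rho$ after each episode gives the average reward $\eta_k(\pi)=J_k(\pi)/H$. Appendix C shows that our lower bounds carry over to the irreducible, aperiodic, average-reward setting of [5].

## 4 Reality Gap Certificate Algorithm

In the last layer an action affects only the reward. At each state there, we keep one action of smallest reward and one of largest reward, and call them $0$ and $1$. Their mixtures reproduce every attainable expected reward, so $G$ is unchanged.

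For a policy $\pi$, let $x_k(s)$ be the probability of visiting $s$ in $M_k$, and let $y_k(s,a)=\pi(a|s)x_k(s)$ for $a\ne0$. We relax these numbers to Euclidean vectors. A vector $\psi$ with $\|\psi\|\le1$ replaces the constant $1$. We set $x_k(s)=\rho(s)\psi$ on $\mathcal S_1$ and, for $s'\in\mathcal S_{t+1}$,

$$x_k(s')=\sum_{s\in\mathcal S_t}\Big[P_k(s'|s,0)\,x_k(s)+\sum_{a\ne0}\big(P_k(s'|s,a)-P_k(s'|s,0)\big)\,y_k(s,a)\Big].\tag{1}$$

For $w\in\mathbb R^2$, with Euclidean norm $|w|$, write $w\cdot x(s)=w_1x_1(s)+w_2x_2(s)$, and likewise for $y$. Given a small $\zeta\in(0,1)$, we require

$$\sum_{a\ne0}\|w\cdot y(s,a)\|^2\le\|w\cdot x(s)\|^2+\zeta^2|w|^2\qquad\text{for all }s\in\mathcal S,\ w\in\mathbb R^2.\tag{2}$$

This constraint expresses that both environments run the same policy. For an actual policy, $w\cdot y(s,a)=\pi(a|s)\,w\cdot x(s)$ for every $w$, so (2) holds.

With $\mathbf r(s,a)=(r(s,a),-r(s,a))$, the relaxed reward difference is

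$$z=\sum_{s}\Big[\mathbf r(s,0)\cdot x(s)+\sum_{a\ne0}\big(\mathbf r(s,a)-\mathbf r(s,0)\big)\cdot y(s,a)\Big].\tag{3}$$

Let $B_\zeta$ be the maximum of $\|z\|$. In the Gram matrix of $\psi$ and the vectors $y_k(s,a)$, the quantity $\|z\|^2$ is linear, and (2) is one $2\times2$ linear matrix inequality per state. Thus $B_\zeta^2$ is the value of a semidefinite program.

> **Algorithm 1: Reality Gap Certificate**
>
> 1. Let $L$ be a common denominator of the data. Set $\omega=L^{-(H+1)}$.
> 2. Set $\zeta=\omega/\big(100AH|\mathcal S|(27A)^H\big)$.
> 3. Compute a rational $\tilde B$ with $B_\zeta\le\tilde B\le B_\zeta+\zeta$.
> 4. Return $B=0$ if $\tilde B<\omega$, and $B=\tilde B$ otherwise.

## 5 Tightness Analysis for Sim and Real

We first bound the ratio of Algorithm 1 and show that its exponent is optimal. We then turn to training on both environments.

### 5.1 The Optimal Ratio of a Certificate

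**Theorem 1** (Ratio of Algorithm 1). *Algorithm 1 runs in time polynomial in the input size, with $A$ and $H$ part of the input, and*

$$G\le B\le5\,(27A)^{(H-1)/2}\,G.$$

The proof is in Appendix A.1. It bounds the influence of each layer on the relaxed objective in terms of $G$ and the influences of the earlier layers.

**Theorem 2** (Lower bound for every certificate). *Assume $\mathrm P\ne\mathrm{NP}$. Fix $\delta\in(0,1/2)$ and a rational $\epsilon\in(0,1]$. The following hold even for $\epsilon$-close pairs whose kernels differ in only one layer.*

1. *There is $A_0(\delta)$ such that, for every $A\ge A_0$ and every $H\ge2$, no polynomial-time certificate has ratio $A^{(1/2-\delta)(H-1)}$.*
2. *There are absolute constants $c>0$ and $H_0$ such that, for $A=2$ and every $H\ge H_0$, none has ratio $2^{cH}$.*
3. *If $H$ is part of the input, none has ratio $2^{|\mathcal S|^{1-\delta}}$.*

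The proof is in Appendix A.2. Together, the theorems show that for each fixed $H\ge2$ the best polynomial-time ratio is

$$A^{(H-1)/2+o(1)}\qquad\text{as }A\to\infty.$$

Since actions can be duplicated, they also give $A^{\Theta(H)}$ uniformly over $A\ge2$ and $H\ge H_0$.

### 5.2 The Limits of Training on Both

The objective of [5], multiplied by $H$, is $\bar J=(1-\beta)J_1+\beta J_2$. The *loss* of a policy $\hat\pi$ is $\max_\pi\bar J(\pi)-\bar J(\hat\pi)$. Define

$$\beta_*=\min\{\beta,1-\beta\},\qquad W=\sum_{t=1}^H\Pr[\mathrm{Bin}(t-1,\epsilon)\ge2].$$

**Theorem 3** (Optimal loss for the mixed objective). *Fix $H\ge3$ and rationals $\beta\in(0,1)$ and $\epsilon\in(0,1]$. Consider $\epsilon$-close pairs.*

1. *Compute an optimal policy for the environment of larger weight and one for the kernel $(1-\beta)P_1+\beta P_2$. The better of the two has loss at most $2\beta_*\min\{H,\,4\binom H3\epsilon^2\}$.*
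2. *For every $\delta\in(0,2\beta_*)$ there is a constant $A$ for which finding a policy with loss at most $(2\beta_*-\delta)W$ is NP-hard.*
3. *We have $W=\Theta(H\min\{1,\epsilon^2H^2\})$ with absolute constants, and $W/H\to1$ as $\epsilon H\to\infty$.*

The proof is in Appendix B.1. The two bounds agree up to an absolute constant for all parameters, and their leading constants agree as $\epsilon H\to\infty$. In that regime, simply discarding the environment of smaller weight gives an asymptotically optimal worst-case guarantee.

A variant of the construction shows that an efficient certificate must sometimes return almost the worst-case bound $U$ for an accurate simulator.

**Corollary 4.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $H\ge2$, a rational $\epsilon\in(0,1]$ and a rational $\delta\in(0,1/2)$. Every polynomial-time certificate returns $B\ge(1-\delta)U$ on some $\epsilon$-close pair with $G\le\delta U$.*

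## 6 Hard Sim and Real Environments

A *projection game* consists of a bipartite graph $(\mathcal U,\mathcal V,E)$, label sets $\Sigma$ and $\Sigma'$, and maps $\phi_e:\Sigma\to\Sigma'$ for $e\in E$. We delete isolated vertices. A labeling satisfies $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$. Let $\mathrm{val}$ be the largest fraction of edges that a labeling satisfies.

**Fact** (Minzer and Zheng [15, Theorem 1.3]). *For all $\delta,\tau>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish $\mathrm{val}\ge1-\tau$ from $\mathrm{val}\le q^{-(1-\delta)}$ for projection games with $|\Sigma|,|\Sigma'|\le q$.*

**Probes:** Identify $\Sigma'$ with a subset of $\mathbb F_2^{\log_2q}$, and let $\chi_\alpha(\ell')=(-1)^{\langle\alpha,\ell'\rangle}$. Let $p(u)=\deg(u)/|E|$ on $\mathcal U$. An action is a pair $(\ell,\sigma)\in\Sigma\times\{\pm1\}$.

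A *probe* at $u$ with this action draws a uniform edge $e=(u,v)$ at $u$ and a uniform $\alpha\in\mathbb F_2^{\log_2q}$. It returns

$$j=(v,\alpha),\qquad b=\sigma\,\chi_\alpha(\phi_e(\ell)).$$

Suppose that $u\sim p$ and that the action is drawn from $\pi(\cdot|u)$. Put $f(u,\ell)=\pi(\ell,+|u)-\pi(\ell,-|u)$. The law $m$ of $j$ does not depend on $\pi$, and

$$\Pr[j,b]=\tfrac12\big(m(j)+b\,Tf(j)\big),\qquad Tf(v,\alpha)\triangleq\frac1{q|E|}\sum_{e=(u,v)}\sum_\ell f(u,\ell)\,\chi_\alpha(\phi_e(\ell)).\tag{4}$$

The functions $f$ that arise are exactly those in the symmetric convex set

$$\mathcal F=\Big\{f:\ \sum_\ell|f(u,\ell)|\le1\text{ for all }u\Big\},$$

because unused probability can be split equally between $(\ell,+)$ and $(\ell,-)$. Let $\Lambda=\max_{f\in\mathcal F}\|Tf\|_1$, attained at $f^*$. Appendix A.2.1 proves the following.

**Lemma 5.** $\mathrm{val}\le\Lambda\le\sqrt{\mathrm{val}}$.

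In both environments below, a state also records its layer.

**Environment I (a chain of probes):** The initial state is $u\sim p$, and later states are triples $(j,b,u)$. Each transition probes the current $u$ with the chosen action. The next state consists of the returned pair and a fresh $u'\sim p$.

In the first transition only, the returned bit is multiplied by an independent random sign, with mean $\epsilon$ in sim and $-\epsilon$ in real. These two sign distributions are at total variation distance $\epsilon$. The reward is the sign $\sigma$ of the action in layer $H$, and zero elsewhere.

**Environment II (two rare events):** Let $\iota_1=1$ and $\iota_2=-1$. At each transition an event occurs independently with probability $\epsilon$. An episode of $M_k$ passes through three phases.

1. The state is $u\sim p$, redrawn at each step. At the first event, $u$ is probed with the current action, and the returned bit is multiplied by $\iota_k$.
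2. The state is the resulting pair $(j,b)$. At the second event it moves to $\iota_k\sigma$, where $\sigma$ is the sign of the current action.
3. The state keeps this value in $\{\pm1\}$ and pays it as the reward at each remaining step.

The first two phases pay nothing. The kernels differ only when an event occurs, so the pair is $\epsilon$-close.

## 7 Conclusions and Future Work

We determined how far the sim-to-real bound of [5] can be tightened by efficient computation. For episodic environments, the overestimate can be made independent of the number of states, and its optimal exponent in the number of actions is $(H-1)/2$. For the mixed objective, two runs of dynamic programming give the optimal order of loss.

Three questions remain open. First, for a fixed number of actions we have not found the best base of the exponential in $H$. Second, Theorem 1 uses the layered structure. We do not know its analogue for stationary policies in general rapidly mixing MDPs. Third, our certificate takes the real kernel as input. The lower bounds need no lack of data, but a practical certificate would also have to account for estimation error.

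## A Proofs of the Lemmas and Theorems of Section 5.1

### A.1 Proof of Theorem 1

We use Grothendieck's inequality, with constant $K_G<1.783$ [13], in the following form. For every real matrix $C$ and Euclidean vectors $\xi_n$,

$$\sum_s\Big\|\sum_nC_{sn}\xi_n\Big\|\le K_G\max_{\sigma_s\in\{\pm1\}}\sum_n\Big|\sum_s\sigma_sC_{sn}\Big|\,\|\xi_n\|.\tag{5}$$

This is the usual inequality applied to the matrix $(C_{sn}\|\xi_n\|)$.

Every policy gives a one-dimensional feasible solution with $\psi=1$ and $z=g(\pi)$. Hence $G\le B_\zeta$. For the other direction, fix any feasible vector solution.

**1. Notation.** Let $V_k^\pi$ and $Q_k^\pi$ be the value and action-value functions in $M_k$. Define the following elements of $\mathbb R^2$:

$$V^\pi=(V_1^\pi,-V_2^\pi),\qquad Q^\pi=(Q_1^\pi,-Q_2^\pi),\qquad D^\pi(s,a)=Q^\pi(s,a)-Q^\pi(s,0).$$

Then $|D^\pi(s,a)|\le3H$. For $s\in\mathcal S_t$, the value $D^\pi(s,a)$ depends only on the policy after layer $t$. With $\kappa=\sqrt{2(A-1)}$, set

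$$\Phi_t=\max_\pi\sum_{s\in\mathcal S_t}\max_a\|D^\pi(s,a)\cdot x(s)\|,\qquad E_t=G+3\kappa H|\mathcal S|\zeta+\kappa\sum_{h\le t}\Phi_h.$$

Let $R_t$ be the part of the sum (3) that comes from layers before $t$. Define

$$z_t(\pi)=R_t+\sum_{s\in\mathcal S_t}V^\pi(s)\cdot x(s),\qquad z_{H+1}(\pi)=z.$$

The right side of (2) is a positive definite quadratic form in $w$, which we denote by $\|w\|_s^2$. Choose a basis $e_1,e_2$ of $\mathbb R^2$ that is orthonormal for this form, and write $w=w^1e_1+w^2e_2$. Put

$$\xi_{s,a,i}=e_i\cdot y(s,a),\qquad N_{s,a}(w)=\sum_{i=1}^2|w^i|\,\|\xi_{s,a,i}\|.$$

Then $w\cdot y(s,a)=\sum_iw^i\xi_{s,a,i}$, and $N_{s,a}$ is a seminorm with $\|w\cdot y(s,a)\|\le N_{s,a}(w)$.

Lemma 6 below proves two facts. If $\pi$ plays action $0$ in all layers before $t\le H+1$, then

$$z_t(\pi)=g(\pi)\psi+\sum_{h<t}\sum_{s\in\mathcal S_h}\sum_{a\ne0}D^\pi(s,a)\cdot y(s,a).\tag{6}$$

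For every policy $\pi$ and every layer $h$,

$$\sum_{s\in\mathcal S_h}\sum_{a\ne0}N_{s,a}\big(D^\pi(s,a)\big)\le\kappa\Phi_h+3\kappa H|\mathcal S_h|\zeta.\tag{7}$$

**2. The recursion.** We claim that

$$\Phi_t\le2K_GE_{t-1}\qquad(1\le t\le H).\tag{8}$$

Choose a policy $\pi$ and actions $a_s$ that attain $\Phi_t$. For $X\subseteq\mathcal S_t$, define a policy $\pi_X$ as follows. It plays $0$ before layer $t$, plays $a_s$ at $s\in X$, plays $0$ on $X^c=\mathcal S_t\setminus X$, and follows $\pi$ afterward. For $s\in\mathcal S_t$,

$$V^{\pi_X}(s)=Q^\pi(s,0)+\mathbf 1\{s\in X\}D^\pi(s,a_s).\tag{9}$$

Thus $D^\pi(s,a_s)\cdot x(s)=z_t(\pi_{\{s\}})-z_t(\pi_\emptyset)$. By (6), this vector equals

$$\big(g(\pi_{\{s\}})-g(\pi_\emptyset)\big)\psi+\sum_{u,a,i}\big(D^{\pi_{\{s\}}}(u,a)-D^{\pi_\emptyset}(u,a)\big)^i\,\xi_{u,a,i}.$$

Here $u$ ranges over states before layer $t$, and coordinates are taken in the basis chosen at $u$. Apply (5) to these expansions. Let $\sigma$ attain the maximum there, and let $X=\{s:\sigma_s=1\}$.

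Both $g(\pi_X)$ and $D^{\pi_X}(u,a)$ are affine functions of the values (9), with coefficients that do not depend on $X$. Therefore

$$\sum_s\sigma_s\big(g(\pi_{\{s\}})-g(\pi_\emptyset)\big)=g(\pi_X)-g(\pi_{X^c}),$$

and the same identity holds for $D(u,a)$. Inequality (5) becomes

$$\Phi_t\le K_G\Big[\,|g(\pi_X)-g(\pi_{X^c})|+\sum_{u,a}N_{u,a}\big(D^{\pi_X}(u,a)-D^{\pi_{X^c}}(u,a)\big)\Big].$$

By the triangle inequality, $|g|\le G$ and (7), the bracket is at most $2E_{t-1}$. This proves (8).

**3. The objective.** By (8), $E_t\le(1+2K_G\kappa)E_{t-1}$. The Cauchy–Schwarz inequality gives

$$1+2K_G\sqrt{2(A-1)}\le\sqrt{1+8K_G^2}\,\sqrt A\le\sqrt{27A}.$$

Now apply (6) with $t=H+1$ to the policy that always plays $0$. For layers before $H$, use (7). The last layer has only one action other than $0$, so there (2) gives

$$\|D^\pi(s,1)\cdot y(s,1)\|\le\|D^\pi(s,1)\cdot x(s)\|+3H\zeta.$$

Since $\kappa\ge1$, we obtain $\|z\|\le E_{H-1}+\Phi_H\le(1+2K_G)E_{H-1}$. Hence

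$$B_\zeta\le4.6\,(27A)^{(H-1)/2}\big(G+3\kappa H|\mathcal S|\zeta\big).$$

Using $\kappa\le A$ and the choice of $\zeta$,

$$G\le\tilde B\le4.6\,(27A)^{(H-1)/2}G+\omega/3.$$

The function $g$ is affine in each $\pi(\cdot|s)$ separately, so a deterministic policy attains $G$. Consequently $G$ is an integer multiple of $\omega$. If $G=0$, the algorithm returns $0$. Otherwise $G\ge\omega$, and it returns $\tilde B\le5(27A)^{(H-1)/2}G$.

**4. Running time.** Every positive semidefinite Gram matrix of trace at most $\zeta^2$ is feasible. The feasible set therefore contains an explicit ball of radius $2^{-\mathrm{poly}}$, where $\mathrm{poly}$ is a polynomial in the input size.

By (2), $\|y_k(s,a)\|\le\|x_k(s)\|+1$. Induction on the layers in (1) then shows that the feasible set lies in a ball of radius $2^{\mathrm{poly}}$. The ellipsoid method [9] thus approximates $B_\zeta^2$, and hence $B_\zeta$, to the required accuracy in polynomial time. ∎

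#### A.1.1 Auxiliary Lemma for Theorem 1

**Lemma 6.** *Every feasible vector solution satisfies (6) and (7).*

*Proof.* **1.** We have $z_1(\pi)=g(\pi)\psi$. Substituting (1) into $z_{h+1}(\pi)$ and using the Bellman equation in each environment gives

$$z_{h+1}(\pi)=R_h+\sum_{s\in\mathcal S_h}\Big[Q^\pi(s,0)\cdot x(s)+\sum_{a\ne0}D^\pi(s,a)\cdot y(s,a)\Big].$$

For $h=H$ this is (3), since $Q^\pi=\mathbf r$ in the last layer. For $h<t$ the policy plays $0$, so $Q^\pi(s,0)=V^\pi(s)$. Thus $z_{h+1}(\pi)-z_h(\pi)$ is the layer-$h$ term of (6). Summing over $h<t$ proves (6).

**2.** Constraint (2) with $w=e_i$ gives $\sum_{a\ne0}\|\xi_{s,a,i}\|^2\le1$. For any $w_a\in\mathbb R^2$, the Cauchy–Schwarz inequality over the pairs $(a,i)$ gives

$$\sum_{a\ne0}N_{s,a}(w_a)\le\sqrt2\,\Big(\sum_{a\ne0}\|w_a\|_s^2\Big)^{1/2}\le\kappa\max_a\big(\|w_a\cdot x(s)\|+\zeta|w_a|\big).$$

Take $w_a=D^\pi(s,a)$ and sum over $s\in\mathcal S_h$. ∎

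### A.2 Proof of Theorem 2

We first show that the reality gap of Environment I is exactly

$$G=2\epsilon\,\Lambda^{H-1}.\tag{10}$$

Fix a policy. Let $f\in\mathcal F$ describe its rule in layer $1$. For $t\ge2$, let $f_{t,j,b}\in\mathcal F$ describe its rule at the states $(j,b,\cdot)$ of layer $t$. By (4), the law of the state in layer $t\ge2$ of $M_k$ has the form

$$\tfrac12\big(m(j)+b\,c_{k,t}(j)\big)\,p(u),$$

where $c_{1,2}=\epsilon Tf$, $c_{2,2}=-\epsilon Tf$, and

$$c_{k,t+1}=\sum_{j,b}\tfrac12\big(m(j)+b\,c_{k,t}(j)\big)\,Tf_{t,j,b}.$$

The difference $d_t=c_{1,t}-c_{2,t}$ therefore satisfies

$$d_2=2\epsilon\,Tf,\qquad d_{t+1}=\sum_jd_t(j)\,T\Big(\frac{f_{t,j,+}-f_{t,j,-}}2\Big).$$

The argument of $T$ lies in $\mathcal F$, so $\|d_2\|_1\le2\epsilon\Lambda$ and $\|d_{t+1}\|_1\le\Lambda\|d_t\|_1$. Let $\bar\sigma_{j,b}\in[-1,1]$ be the mean sign played in layer $H$ given $(j,b)$. Then

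$$g(\pi)=\sum_jd_H(j)\,\frac{\bar\sigma_{j,+}-\bar\sigma_{j,-}}2,$$

which gives $|g(\pi)|\le2\epsilon\Lambda^{H-1}$.

For equality, take $f=f^*$ and, layer by layer, $f_{t,j,b}=b\,\mathrm{sign}(d_t(j))f^*$. In the last layer play $\sigma=b\,\mathrm{sign}(d_H(j))$, with $\mathrm{sign}(0)=1$. Then $d_{t+1}=\|d_t\|_1Tf^*$ and $g(\pi)=\|d_H\|_1$. This proves (10).

**1.** Let $q$ be the largest power of two with $2q\le A$, so that $q>A/4$. Duplicate actions until there are exactly $A$. Apply the Fact with $\tau=1/4$. By (10) and Lemma 5, it is NP-hard to distinguish

$$G\ge2\epsilon\,(3/4)^{H-1}\qquad\text{from}\qquad G\le2\epsilon\,q^{-(1-\delta)(H-1)/2}.$$

For $A\ge A_0(\delta)$,

$$\tfrac34\,q^{(1-\delta)/2}\ge\tfrac38\,A^{(1-\delta)/2}\ge2A^{1/2-\delta}.$$

The two thresholds thus differ by a factor of at least $(2A^{1/2-\delta})^{H-1}$. A certificate of ratio $A^{(1/2-\delta)(H-1)}$ would distinguish the cases, and so would one of ratio $2^{H-1}$. The reduction takes time polynomial in $H$ and in the size of the game.

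**2.** Fix $d$ with $2^d\ge A_0(1/4)$, and use part 1 with $2^d$ actions and horizon $h$. Replace each decision by a binary tree of depth $d$, whose states record the original state and the bits chosen so far. Policies on such a tree realize exactly the distributions over the original actions, so $G$ is unchanged.

The new pair has two actions and horizon $dh$, and its kernels still differ in one layer. For $H\ge4d$, take $h=\lfloor H/d\rfloor$ and append layers with zero reward. The ratio $2^{h-1}\ge2^{H/(2d)}$ is then NP-hard to achieve.

**3.** Fix $A$ as in part 1. Each layer has at most $n$ states, where $n$ is polynomial in the size of the game. Take $H=(2n)^{\lceil1/\delta\rceil}$. Then $|\mathcal S|^{1-\delta}\le nH^{1-\delta}\le H/2\le H-1$, and the ratio $2^{H-1}$ is NP-hard to achieve. ∎

#### A.2.1 Auxiliary Lemma for Theorem 2

*Proof of Lemma 5.* Take an optimal labeling $(\ell_u),(\ell'_v)$, and let $f(u,\ell)=\mathbf 1\{\ell=\ell_u\}$. By orthogonality of the characters,

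$$\|Tf\|_1\ge\sum_{v,\alpha}\chi_\alpha(\ell'_v)\,Tf(v,\alpha)=\Pr_{e=(u,v)}[\phi_e(\ell_u)=\ell'_v]=\mathrm{val}.$$

For the upper bound, take any $f\in\mathcal F$ and define

$$c_v(\ell')=\frac1{|E|}\sum_{e=(u,v)}\ \sum_{\ell:\,\phi_e(\ell)=\ell'}f(u,\ell).$$

Then $\sum_v\|c_v\|_1\le1$. Label each $v$ by a maximizer of $|c_v|$. Label each $u$ at random, giving $\ell$ probability at least $|f(u,\ell)|$. The expected fraction of satisfied edges is at least $\sum_v\|c_v\|_\infty$, so this sum is at most $\mathrm{val}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\|Tf\|_1=\sum_v\mathbb E_\alpha\Big|\sum_{\ell'}c_v(\ell')\chi_\alpha(\ell')\Big|\le\sum_v\|c_v\|_2\le\sum_v\sqrt{\|c_v\|_1\|c_v\|_\infty}\le\sqrt{\mathrm{val}}.\qquad∎$$

## B Proofs of the Results of Section 5.2

### B.1 Proof of Theorem 3

**1.** A policy that is optimal in the environment of larger weight loses nothing there and at most $2H$ in the other. Its loss is at most $2\beta_*H$.

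Let $J_{\rm mix}$ be the total reward under the kernel $(1-\beta)P_1+\beta P_2$. By Assumption 2, we can write $P_k=(1-\epsilon)P_0+\epsilon P'_k$ for some kernels $P_0,P'_1,P'_2$. Call a transition exceptional if it uses one of the $P'_k$.

Fix a policy and a layer $t$. Condition on which of the first $t-1$ transitions are exceptional, and let $n$ be their number. The expected reward in layer $t$ is then a function, with values in $[-1,1]$, of the $n$ indices $k$ used at those transitions.

Under $\bar J$, one random index is used at all of them. Under $J_{\rm mix}$, the indices are independent with the same marginal. These two laws agree for $n\le1$. For $n\ge2$, their total variation distance is

$$1-\beta^n-(1-\beta)^n\le n\beta_*\le n(n-1)\beta_*.$$

Since $n\sim\mathrm{Bin}(t-1,\epsilon)$,

$$|\bar J(\pi)-J_{\rm mix}(\pi)|\le2\beta_*\epsilon^2\sum_{t=1}^H(t-1)(t-2)=4\beta_*\binom H3\epsilon^2.$$

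A maximizer of $J_{\rm mix}$ has loss at most twice this amount.

**2.** Use Environment II. The event times are independent of the policy and of the environment, and the expected number of steps in phase 3 is $W$.

Condition on the times of the first two events. Let $f\in\mathcal F$ be the rule used at the first, and let $\bar\sigma_{j,b}$ be the mean sign played at the second. By (4), the phase-2 state in $M_k$ has law $\frac12(m(j)+\iota_kb\,Tf(j))$. The weighted expected reward per step of phase 3 is therefore

$$\sum_{j,b}\frac{\bar\sigma_{j,b}}2\Big((1-2\beta)\,m(j)+b\,Tf(j)\Big).$$

This is at most $|1-2\beta|+\Lambda$. It equals $\Lambda$ for the policy that always uses $f^*$ in phase 1 and $\sigma=b\,\mathrm{sign}(Tf^*(j))$ in phase 2. Hence

$$\Lambda W\le\max_\pi\bar J(\pi)\le(1-2\beta_*+\Lambda)W.$$

By the Fact and Lemma 5, for a large constant $q$ it is NP-hard to distinguish $\Lambda\ge1-\delta/3$ from $\Lambda\le\delta/3$. In the first case, a policy with loss at most $(2\beta_*-\delta)W$ has value at least $(1-2\beta_*+2\delta/3)W$. In the second case, every policy has value at most $(1-2\beta_*+\delta/3)W$. Evaluating the returned policy distinguishes the cases.

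**3.** For $n\ge2$,

$$\big(1-(1-\epsilon)^{\lfloor n/2\rfloor}\big)^2\le\Pr[\mathrm{Bin}(n,\epsilon)\ge2]\le\min\Big\{1,\binom n2\epsilon^2\Big\}.$$

The left side is the probability of a success in each of two disjoint blocks of $\lfloor n/2\rfloor$ trials. Both sides are $\Theta(\min\{1,\epsilon^2n^2\})$, and the left side tends to $1$ as $\epsilon n\to\infty$. Summing over $2\le n\le H-1$ gives both claims. ∎

### B.2 Proof of Corollary 4

Modify Environment II so that phase 2 lasts until the episode ends and pays the sign $\sigma$ of the action at every step. Condition on the time of the first event. Each later layer contributes

$$\sum_{j,b}\bar\sigma_{j,b}\,b\,Tf(j)$$

to $g(\pi)$. This is at most $2\Lambda$ in absolute value, with equality for the policy used in B.1. Layer $t$ is in phase 2 with probability $1-(1-\epsilon)^{t-1}$, so $G=\Lambda U$.

By the Fact and Lemma 5, it is NP-hard to distinguish $G\ge(1-\delta)U$ from $G\le\delta U$. A certificate that always returned less than $(1-\delta)U$ in the second case would distinguish them. ∎

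## C Transfer to the Ergodic Average-Reward Setting

Close each episode by moving from $\mathcal S_H$ to a state drawn from $\rho$. Fix an environment and a policy. Let $P$ be the resulting transition matrix, $r$ the vector of expected rewards, $V$ the episodic value function, and $\eta=J/H$. The function

$$h(s)=V(s)-(H-t+1)\eta,\qquad s\in\mathcal S_t,$$

satisfies $h=r-\eta+Ph$ and $\|h\|_\infty\le2H$.

Now modify both environments so that each transition jumps to a uniformly random state with probability $\nu>0$. The pair remains $\epsilon$-close. Every transition probability is positive, so every policy induces an irreducible and aperiodic chain, as [5] requires. If $P'$, $\mu'$ and $\eta'$ are the new transition matrix, stationary distribution and average reward, then

$$|\eta'-\eta|=|\mu'^\top(h-Ph)|=|\mu'^\top(P'-P)h|\le4H\nu.$$

In each reduction above, the two cases are separated with slack at least $2^{-\mathrm{poly}}$ (for Corollary 4, run the reduction with $\delta/2$). A sufficiently small $\nu$ with polynomially many bits preserves the separation. The lower bounds therefore hold for ergodic average-reward pairs with tabular policies, with additive quantities divided by $H$.
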